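# A sharp variance bound for multi-dividing ontology learning on unbalanced trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-dividing ontology learning maximizes the sum of the empirical AUCs over all pairs of $k$ branches. Gao and Chen proved that this maximum converges in the linear combination setting when the branch samples grow proportionally, and asked about unbalanced trees. We determine how far their deviation estimates can be improved. Let $n_{(1)}\le\dots\le n_{(k)}$ be the ordered sample sizes and put $\sigma^2=\frac14\sum_j (k-j)^2/n_{(j)}$. If $n_{(1)}\ge 8k^2$, the criterion of any fixed ontology function has variance at most $\sigma^2$ under all distributions. An explicit example gives equality whenever the sizes are unimodal in the order of the branches, for instance equal or monotone. A sample size condition of order $k^2$ is necessary. This extends the worst-case form of van Dantzig's two-sample bound to $k$ samples. For unimodal sizes and moderate deviations, we also show that the worst-case probability of a uniform deviation $\varepsilon$ is $\exp\{-(1+o(1))\varepsilon^2/(2\sigma^2)\}$, provided that some hypothesis takes at least $2k-1$ values. For linear ontology functions, no estimator of the optimal value has a better exponent in this range.

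**Keywords:** Ontology, Multi-dividing setting, Linear combination, Jonckheere–Terpstra statistic, Variance bound

## Introduction

An ontology arranges the concepts of a domain in a graph, very often a tree. Multi-dividing algorithms give a rate to each of the $k$ branches below the top vertex. They then look for a real-valued function that puts the branches in this order. The quality of a function is the sum, over all pairs of branches, of the area under the receiver operating characteristic curve (AUC). Gao and Farahani [1] studied generalization bounds in this setting, and Gao and Wang [2] analyzed the corresponding $k$-partite ranking criterion.

Gao and Chen [3] considered linear combinations of basis functions. From an exponential inequality for one function and a shatter coefficient estimate, they deduced that the maximal empirical criterion converges almost surely. They assumed that the sample sizes of all branches grow at the same rate, and left the unbalanced case open. The quantitative question behind their argument is how much the criterion can fluctuate for given sample sizes.

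This is also a question about classical rank statistics, since the criterion is a weighted form of the statistic of Terpstra [4] and Jonckheere [5]. For two samples, van Dantzig [6] bounded the variance by $A(1-A)/\min(n_1,n_2)$, where $A$ is the true AUC. Birnbaum and Klose [7] gave further sharp two-sample bounds, and Brunner and Konietschke [8] proved an empirical counterpart. Daniels and Kendall [9] bounded the variance of Kendall's coefficient for identically distributed pairs. Hájek [10] obtained a variance inequality for linear rank statistics under arbitrary alternatives. Nikoo et al. [11] recently sharpened the variance bounds for one-sample U-statistics. In learning theory, Agarwal et al. [12] applied the bounded differences method to the AUC, and Clémençon et al. [13, 14] proved uniform bounds for multi-sample U-processes and two-sample rank processes.

For $k$ branches, these methods give the variance bounds
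$$
\Big(\sum_{j=1}^{k}\frac{k-j}{2\sqrt{n_{(j)}}}\Big)^2
\qquad\text{and}\qquad
\frac{(k-1)^2}{4}\sum_{a=1}^k\frac1{n_a}. \tag{1}
$$
The first adds van Dantzig's standard deviations over all pairs, and the second comes from bounded differences. The second has the right order of magnitude, but we know of no sharp bound for any $k\ge3$.

We show that the terms of the first bound may be added in quadrature, as though they were independent, once each branch has $8k^2$ sample vertices. For unimodal sizes the resulting bound is attained. The main new step is an identity that writes the distance from the bound as a sum of nonnegative terms. The passage from this variance inequality to deviation inequalities uses established tools, which are credited where they appear.

The next section fixes the setting. We then state and prove the results, compare the bounds on some examples, and close with open problems.

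## Ontology learning problem

Each concept is represented by a vector in an instance space $V\subset\mathbb R^p$. An ontology function is a Borel map $f:V\to\mathbb R$.

### Multi-dividing ontology setting

There are $k\ge2$ branches, with arbitrary distributions $\mathcal D=(\mathcal D_1,\dots,\mathcal D_k)$ on $V$. The sample $S$ consists of independent vertices $v_i^a\sim\mathcal D_a$, where $1\le i\le n_a$. As in [3], set
$$
\widehat A(f,S)=\sum_{a<b}\frac1{n_an_b}\sum_{i=1}^{n_a}\sum_{j=1}^{n_b}I\big(f(v_i^a)>f(v_j^b)\big),
\qquad A(f)=\mathbb E\widehat A(f,S).
$$
Given Borel basis functions $\phi_1,\dots,\phi_d$, the hypothesis space is
$$
\mathcal F_d=\Big\{f:\ f(v)=\sum_{t=1}^p\sum_{q=1}^d\beta_{tq}\phi_q(v_t)\Big\}.
$$
The *linear model* is the case $V=\mathbb R^p$, $d=1$, $\phi_1(x)=x$.

Let $n_{(1)}\le\dots\le n_{(k)}$ be the ordered sizes, and put
$$
n_*=n_{(1)},\qquad W=\sum_{a=1}^k\frac1{n_a},\qquad
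\sigma^2=\frac14\sum_{j=1}^{k}\frac{(k-j)^2}{n_{(j)}}.
$$
We have
$$
(k-1)^2W/12\le\sigma^2\le(k-1)^2W/4, \tag{2}
$$
where the left side follows from Chebyshev's sum inequality. The sizes are *unimodal* if $n_1\le\dots\le n_c\ge\dots\ge n_k$ for some $c$. Every list of sizes has a unimodal arrangement.

### Decomposition of the criterion

Fix $f$. Let $V_a\sim\mathcal D_a$ be independent and put $X_a=f(V_a)$. Define
$$
h_a(x)=\sum_{b>a}\mathbb P(x>X_b)+\sum_{b<a}\mathbb P(X_b>x),
$$
$$
r_{ab}(x,x')=I(x>x')-\mathbb P(x>X_b)-\mathbb P(X_a>x')+\mathbb P(X_a>X_b)\qquad(a<b).
$$
The Hoeffding decomposition is $\widehat A(f,S)-A(f)=\Lambda(f)+R(f)$, where
$$
\Lambda(f)=\sum_{a,i}\frac{h_a(f(v_i^a))-\mathbb Eh_a(X_a)}{n_a},
\qquad
R(f)=\sum_{a<b}\sum_{i,j}\frac{r_{ab}(f(v_i^a),f(v_j^b))}{n_an_b}.
$$
All these summands are orthogonal. With $\zeta_a=\operatorname{Var}h_a(X_a)$ and $\delta_{ab}=4\,\mathbb E\,r_{ab}(X_a,X_b)^2$, we get
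$$
\operatorname{Var}\widehat A(f,S)=\sum_a\frac{\zeta_a}{n_a}+\sum_{a<b}\frac{\delta_{ab}}{4n_an_b}. \tag{3}
$$

## Main results and proofs

**Theorem 1** *Let $f$ be an ontology function.*

*(i) If $n_*\ge8k^2$, then $\operatorname{Var}\widehat A(f,S)\le\sigma^2$ for every $\mathcal D$. For arbitrary sizes, the variance is at most $\big(1+\frac1{2kn_*}\big)\sigma^2$.*

*Suppose now that $f$ takes at least $2k-1$ values.*

*(ii) If the sizes are unimodal, some $\mathcal D$ gives variance exactly $\sigma^2$. For arbitrary sizes, some $\mathcal D$ gives variance at least $\sigma^2/4$.*

*(iii) If $k\ge3$ and all sizes equal $n\le2k^2-6k+3$, some $\mathcal D$ gives variance greater than $\sigma^2$.*

The same quantity governs the tails. The next two theorems need no balance between the branches.

**Theorem 2** *Assume $n_*\ge2$ and set $\kappa=n_*^2/(n_*-1)^2$. For every $f$, $\mathcal D$ and $\varepsilon>0$,*
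$$
\mathbb P\big(|\widehat A(f,S)-A(f)|\ge\varepsilon\big)\le2\exp\Big\{-\frac{\varepsilon^2}{2\kappa\sigma^2+(k-1)\varepsilon/(3n_*)}\Big\}.
$$

**Theorem 3** *There is an absolute constant $C$ such that, for all sizes, all $\mathcal D$ and all $x\ge1$, with probability at least $1-2e^{-x}$,*
$$
\sup_{f\in\mathcal F_d}|\widehat A(f,S)-A(f)|\le\sigma\sqrt{2x}+C\sigma\sqrt{dp}+\frac{Ck(dp+x)}{n_*}.
$$

The last theorem shows that the leading constant is optimal. In it, $k$, $d$, $p$ and the ratios of the sizes may all vary.

**Theorem 4** *Consider a sequence of problems with unimodal sizes, in each of which some $f\in\mathcal F_d$ takes at least $2k-1$ values. Let $\varepsilon=\sigma\sqrt{2x}$, where $dp/x\to0$ and $x/n_*\to0$. Then*
$$
\sup_{\mathcal D}\mathbb P\Big(\sup_{f\in\mathcal F_d}|\widehat A(f,S)-A(f)|>\varepsilon\Big)=\exp\Big\{-(1+o(1))\frac{\varepsilon^2}{2\sigma^2}\Big\}.
$$
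*In the linear model, the same formula holds for*
$$
\inf_T\sup_{\mathcal D}\mathbb P\Big(\big|T(S)-\sup_{f\in\mathcal F_d}A(f)\big|>\varepsilon\Big),
$$
*where $T$ ranges over all estimators, and $T(S)=\sup_{f\in\mathcal F_d}\widehat A(f,S)$ attains this exponent.*

### An inequality for conditional ranks

Let $X_1,\dots,X_r$ be independent with continuous distribution functions. Put
$$
G_b(x)=\mathbb E\operatorname{sgn}(x-X_b),\qquad H_a=\sum_{b\ne a}G_b(X_a).
$$
Fix a threshold $t$, and write $e_a=\operatorname{sgn}(X_a-t)$ and $y_a=\mathbb Ee_a$. Below, $\|\cdot\|$ is the Euclidean norm.

**Lemma 1** *Let $L\ge0$ be an integer and let $k=L+r\ge2$. Assume that $L\ge1$ or $\sum_ay_a=0$. Then*
$$
\Delta=\sum_{j=1}^{r}(k-j)^2-\sum_{a=1}^r\operatorname{Var}(Le_a+H_a)
$$
*satisfies*
$$
\Delta\ge0,\qquad
\sum_{a<b}\delta_{ab}\le\Delta+\frac14\binom r2,\qquad
\sum_{a<b}\delta_{ab}\le8k^2\Delta. \tag{4}
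$$

**Proof of Lemma 1.** Write $s_{ab}=\operatorname{sgn}(X_a-X_b)$, $m_{ab}=\mathbb Es_{ab}$ and $M_a=\sum_{b\ne a}m_{ab}$. By the definition of $\delta_{ab}$,
$$
1-m_{ab}^2=\operatorname{Var}G_b(X_a)+\operatorname{Var}G_a(X_b)+\delta_{ab}. \tag{5}
$$

*Step 1: the sum of squared ranks.* Almost surely, the numbers $T_a=\sum_{b\ne a}s_{ab}$ are a permutation of $1-r,3-r,\dots,r-1$. Hence $\sum_aT_a^2=(r^3-r)/3$. Given $X_a$, the summands of $T_a$ are independent, so
$$
\mathbb ET_a^2=M_a^2+\operatorname{Var}H_a+\sum_{b\ne a}\big(1-m_{ab}^2-\operatorname{Var}G_b(X_a)\big).
$$
Sum over $a$ and use (5). Since $(r^3-r)/3-\binom r2=\sum_{j=0}^{r-1}j^2$, we obtain
$$
\sum_a\operatorname{Var}H_a=\sum_{j=0}^{r-1}j^2-\|M\|^2+\sum_{a<b}(m_{ab}^2-\delta_{ab}). \tag{6}
$$

*Step 2: one pair.* We compare two observations from each distribution, a device that goes back to Lehmann [15]. Let $X_a'$ and $X_b'$ be independent copies, and consider
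$$
\operatorname{sgn}(X_a-X_b)-\operatorname{sgn}(X_a'-X_b)-\operatorname{sgn}(X_a-X_b')+\operatorname{sgn}(X_a'-X_b').
$$
This is a signed sum of four orthogonal copies of $2r_{ab}$, so its second moment is $4\delta_{ab}$. It equals $\pm2$ when exactly one of $X_b,X_b'$ lies between $X_a$ and $X_a'$, and it vanishes otherwise. Thus $\delta_{ab}$ is the probability that the two pairs interlace.

Let $\alpha^+_{ab}$ be the probability that $X_a$ and $X_b$ both exceed $t$. Let $\theta^+_{ab}$ be the conditional probability of $X_a>X_b$ on this event, chosen arbitrarily in $[0,1]$ if the event is null. Define $\alpha^-_{ab}$ and $\theta^-_{ab}$ in the same way below $t$. We drop the subscripts where the pair is clear.

The probability that the two pairs interlace and each of them straddles $t$ is
$$
\gamma_{ab}=4\alpha^+\alpha^-\big[\theta^+\theta^-+(1-\theta^+)(1-\theta^-)\big].
$$
So $\gamma_{ab}\le\delta_{ab}$. Also $\gamma_{ab}\le\frac14$, because $4\alpha^+\alpha^-=\frac14(1-y_a^2)(1-y_b^2)$.

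Checking the orders of $X_a$, $X_b$ and $t$ gives
$$
\begin{aligned}
m_{ab}-y_a&=2\mathbb P(X_b<X_a<t)-2\mathbb P(t<X_a<X_b)=2\big[\alpha^-\theta^--\alpha^+(1-\theta^+)\big],\\
m_{ab}+y_b&=2\mathbb P(t<X_b<X_a)-2\mathbb P(X_a<X_b<t)=2\big[\alpha^+\theta^+-\alpha^-(1-\theta^-)\big].
\end{aligned}
$$
The product of these two expressions is $\gamma_{ab}-\eta_{ab}$, where
$$
\eta_{ab}=4(\alpha^+)^2\theta^+(1-\theta^+)+4(\alpha^-)^2\theta^-(1-\theta^-)\ge0.
$$
Therefore
$$
m_{ab}^2=m_{ab}(y_a-y_b)+y_ay_b+\gamma_{ab}-\eta_{ab}. \tag{7}
$$

*Step 3: the identity.* Put
$$
P=\sum_{a<b}y_ay_b=\tfrac12\Big(\sum_ay_a\Big)^2-\tfrac12\|y\|^2.
$$
Almost surely $(e_a-e_b)s_{ab}=1-e_ae_b$. Hence
$$
\sum_a\operatorname{Cov}(e_a,H_a)=\binom r2-P-\langle y,M\rangle.
$$
Moreover, $\sum_a\operatorname{Var}e_a=r-\|y\|^2$ and $\sum_{a<b}m_{ab}(y_a-y_b)=\langle y,M\rangle$. Combine these with (6), (7) and
$$
\sum_{j=1}^r(k-j)^2=L^2r+2L\binom r2+\sum_{j=0}^{r-1}j^2.
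$$
The result is
$$
\Delta=L^2\|y\|^2+(2L-1)\big(\langle y,M\rangle+P\big)+\|M\|^2+\sum_{a<b}(\delta_{ab}-\gamma_{ab}+\eta_{ab}).
$$
Completing the square gives
$$
\Delta=\Delta_0+\Delta_1+\big(L-\tfrac12\big)\Big(\sum_ay_a\Big)^2+\sum_{a<b}(\delta_{ab}-\gamma_{ab}), \tag{8}
$$
where
$$
\Delta_0=\big\|M+(L-\tfrac12)y\big\|^2+\tfrac14\|y\|^2,\qquad \Delta_1=\sum_{a<b}\eta_{ab}.
$$
Under our assumption, every term of (8) is nonnegative. Together with $\gamma_{ab}\le\frac14$, this proves the first two inequalities in (4).

*Step 4: stability.* For the third inequality we may assume $r\ge2$. By (8), it is enough to prove
$$
\sum_{a<b}\gamma_{ab}\le8k^2(\Delta_0+\Delta_1). \tag{9}
$$
The left side is at most $k^2/8$, so we may also assume $\Delta_0<1/64$. Then $\|y\|<1/4$, and every $\alpha^\pm_{ab}$ is at least $(3/8)^2>1/8$. Consequently
$$
\sum_{a<b}\big[\theta^+_{ab}(1-\theta^+_{ab})+\theta^-_{ab}(1-\theta^-_{ab})\big]\le16\Delta_1. \tag{10}
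$$

Let $X_a^+$ and $X_a^-$ have the law of $X_a$ conditioned to lie above and below $t$, respectively, with all $2r$ variables independent. Let $\rho_a$ be the increasing rank of $X_a^+$ among the $X_b^+$. Let $\rho_a'$ be the decreasing rank of $X_a^-$ among the $X_b^-$. Denote by $K$ the number of pairs on which these rankings disagree. The bracket in the definition of $\gamma_{ab}$ is the probability of disagreement on $\{a,b\}$, so $\sum_{a<b}\gamma_{ab}\le\mathbb EK/4$.

Set $Z_a=\rho_a-\rho_a'$. This is the sum of $\operatorname{sgn}(\rho_a-\rho_b)$ over those $b$ for which the rankings disagree on $\{a,b\}$. Since $\|\rho\|=\|\rho'\|$, we recover the classical relation (see Durbin and Stuart [16])
$$
\|Z\|^2=2\langle\rho,Z\rangle=2\sum_{\text{disagreeing }\{a,b\}}|\rho_a-\rho_b|\ge2K.
$$
It follows that
$$
\sum_{a<b}\gamma_{ab}\le\frac18\Big(\|\mathbb EZ\|^2+\sum_a\operatorname{Var}Z_a\Big). \tag{11}
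$$
Now $Z_a=\sum_{b\ne a}[I(X_a^+>X_b^+)-I(X_a^-<X_b^-)]$. The Cauchy–Schwarz inequality and (10) give $\sum_a\operatorname{Var}Z_a\le32k\Delta_1$.

To bound the mean, replace the law of each $X_a$ by the equal mixture of the laws of $X_a^+$ and $X_a^-$. This moves it by $|y_a|/2$ in total variation, and it turns $m_{ab}$ into $(\theta^+_{ab}+\theta^-_{ab}-1)/2$. The latter therefore differs from $m_{ab}$ by at most $|y_a|+|y_b|$. Its sum over $b\ne a$ is $\frac12\mathbb EZ_a$, so
$$
\big|\tfrac12\mathbb EZ_a-M_a\big|\le(r-2)|y_a|+\sum_b|y_b|,
\qquad
\big\|\tfrac12\mathbb EZ-M\big\|\le2(r-1)\|y\|.
$$
Since $2(r-1)+|L-\frac12|\le2k-\frac32$, we conclude that
$$
\tfrac14\|\mathbb EZ\|^2\le\Big(\big\|M+(L-\tfrac12)y\big\|+(4k-3)\tfrac{\|y\|}2\Big)^2\le\big(1+(4k-3)^2\big)\Delta_0\le16k^2\Delta_0.
$$
The right side of (11) is thus at most $8k^2\Delta_0+4k\Delta_1$. This proves (9). $\square$

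We now return to $k$ branches with arbitrary distributions.

**Lemma 2** *For a set $B$ of $r\ge1$ branches, put*
$$
\Delta_B=\sum_{j=1}^r(k-j)^2-4\sum_{a\in B}\zeta_a.
$$
*Then (4) holds with $\Delta_B$ in place of $\Delta$, the sums being taken over pairs in $B$.*

**Proof of Lemma 2.** Replace $X_a$ by $X_a+u(a+U_a)$, where the $U_a$ are independent and uniform on $(0,1)$. As $u\downarrow0$, the comparison indicator of each pair $a<b$ converges to $I(X_a>X_b)$, also when there is a tie. The quantities $\zeta_a$ and $\delta_{ab}$ are linear combinations of expected products of such indicators, evaluated at independent copies. They therefore converge, and we may assume that the distribution functions are continuous.

Up to an additive constant, $2h_a=\sum_{b>a}G_b-\sum_{b<a}G_b$. All $G_b$ are nondecreasing, so the increments of $2h_a$ are bounded in absolute value by those of $\sum_{b\ne a}G_b$. A variance is half the mean squared difference of two independent copies. Hence
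$$
4\zeta_a\le\operatorname{Var}\sum_{b\ne a}G_b(X_a).
$$

If $r=k$, choose $t$ with $\sum_ay_a=0$, which is possible by continuity, and apply Lemma 1.

Otherwise put $L=k-r\ge1$, and let $\nu$ be the average of the laws of $X_b$ over $b\notin B$. Then
$$
\sum_{b\notin B}G_b(x)=\int L\operatorname{sgn}(x-t)\,\nu(dt).
$$
By convexity of the variance, $\Delta_B\ge\int\Delta(t)\,\nu(dt)$, where $\Delta(t)$ is the quantity of Lemma 1 for the variables indexed by $B$. The $\delta_{ab}$ do not depend on $t$, so integrating (4) completes the proof. $\square$

### Proofs of the theorems

**Proof of Theorem 1.** (i) For $0<u<1/n_*$ let $B_u=\{a:1/n_a>u\}$. Put $\mu_{ab}=\min(1/n_a,1/n_b)$. Then
$$
J:=\int\Delta_{B_u}\,du=4\sigma^2-4\sum_a\frac{\zeta_a}{n_a},
\qquad
\int\sum_{\substack{a<b\\a,b\in B_u}}\delta_{ab}\,du=\sum_{a<b}\mu_{ab}\delta_{ab}.
$$
By Lemma 2 we have $J\ge0$. That is, for all sizes and distributions,
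$$
\sum_a\frac{\zeta_a}{n_a}\le\sigma^2. \tag{12}
$$
Since $1/(n_an_b)\le\mu_{ab}/n_*$, formula (3) gives
$$
\operatorname{Var}\widehat A(f,S)\le\sigma^2-\frac J4+\frac1{4n_*}\sum_{a<b}\mu_{ab}\delta_{ab}. \tag{13}
$$
By Lemma 2, the last sum is at most $8k^2J$. This proves the first claim.

The same sum is also at most $J+\frac14\sum_{a<b}\mu_{ab}$. Chebyshev's sum inequality with weights $k-j$ gives
$$
\sum_{a<b}\mu_{ab}\le\sum_j\frac{k-j}{n_{(j)}}\le\frac3{2k-1}\sum_j\frac{(k-j)^2}{n_{(j)}}\le\frac{8\sigma^2}{k}.
$$
Substitution in (13) proves the second claim.

(ii) Only the order of the scores matters, so any example with $2k-1$ score values can be realized by $f$.

List the branches as $a_1,\dots,a_k$, so that each $a_j$ is the smallest or the largest index not yet listed. Let $X_{a_j}=\pm(k-j)$ with equal probabilities. We call this the *nested example*. The sign of a score from branch $a_j$ decides its comparisons with all of $a_{j+1},\dots,a_k$. By the choice of the list, one sign makes all these comparisons correct and the other makes them all wrong. Thus
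$$
\widehat A(f,S)=\sum_{j<k}(k-j)\frac{N_j}{n_{a_j}}, \tag{14}
$$
where the $N_j\sim\operatorname{Bin}(n_{a_j},\frac12)$ are independent. The variance is $\sum_j(k-j)^2/(4n_{a_j})$.

A unimodal sequence has a minimum at one of its ends, and remains unimodal when that end is removed. For unimodal sizes we can therefore arrange $n_{a_j}=n_{(j)}$, which gives variance $\sigma^2$.

For arbitrary sizes, use the lists $(1,\dots,k)$ and $(k,\dots,1)$. By (2), the average of the two variances is
$$
\sum_a\frac{(k-a)^2+(a-1)^2}{8n_a}\ge\frac{(k-1)^2W}{16}\ge\frac{\sigma^2}4.
$$

(iii) Give branches $2,\dots,k-1$ the nested example for $k-2$ branches, and let the two outer branches interlace. Specifically, put $\ell=k-\frac32$, $z=1/(4\ell)$ and $\pi=\frac12+z$. Let $X_1=k$ with probability $\pi$, and $X_1=-2k$ otherwise. Let $X_k=-k$ with probability $\pi$, and $X_k=2k$ otherwise.

Let $\widehat\pi_1$ and $\widehat\pi_k$ be the sample frequencies of the first alternatives. The pairs involving branch $1$ or $k$ contribute
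$$
(k-2)(\widehat\pi_1+\widehat\pi_k)+\widehat\pi_1\widehat\pi_k
$$
to the criterion. This contribution is independent of the rest, and its variance is
$$
\frac{2(\ell+z)^2(\frac14-z^2)}n+\frac{(\frac14-z^2)^2}{n^2}.
$$
The remaining pairs have variance $\sum_{j=0}^{k-3}j^2/(4n)$. Since $\ell z=\frac14$,
$$
2(\ell+z)^2\big(\tfrac14-z^2\big)=\frac{(k-1)^2+(k-2)^2}4-\frac{z^2}2-2z^4.
$$
Put $w=4z^2$. The total variance exceeds $\sigma^2$ exactly when
$$
n<\frac{(1-w)^2}{2w(1+w)}.
$$
The right side is strictly larger than $(1-3w)/(2w)=2k^2-6k+3$. $\square$

**Proof of Theorem 2.** Inequality (12) applies in particular to the empirical distributions of any sample. We use this to bound the effect of deleting a vertex.

Write $Z=\widehat A(f,S)$. Let $Z_{a,i}$ be the criterion computed without $v_i^a$, with $n_a-1$ in place of $n_a$. Let $\widehat h_a$ and $\widehat\zeta_a$ be $h_a$ and $\zeta_a$ for the empirical distributions. Then
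$$
Y_{a,i}:=Z-Z_{a,i}=\frac1{n_a-1}\Big(\widehat h_a(f(v_i^a))-\frac1{n_a}\sum_j\widehat h_a(f(v_j^a))\Big).
$$
Since $0\le\widehat h_a\le k-1$, we have $|Y_{a,i}|\le b_*:=(k-1)/n_*$. By (12), every sample satisfies
$$
\sum_{a,i}Y_{a,i}^2=\sum_a\frac{n_a\widehat\zeta_a}{(n_a-1)^2}\le\kappa\sigma^2.
$$

Put $\psi(u)=e^u-u-1$ and $g(\lambda)=\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}$. Because $Z_{a,i}$ does not depend on $v_i^a$, the modified logarithmic Sobolev inequality [17, Theorem 6.6] gives
$$
\big(\lambda g'(\lambda)-g(\lambda)\big)\,\mathbb Ee^{\lambda Z}\le\sum_{a,i}\mathbb E\big[e^{\lambda Z}\psi(-\lambda Y_{a,i})\big].
$$
The function $\psi(u)/u^2$ is increasing. Hence $(g(\lambda)/\lambda)'\le\kappa\sigma^2\psi(\lambda b_*)/(\lambda b_*)^2$ for $\lambda>0$. Integration gives, for $0<\lambda<6/b_*$,
$$
g(\lambda)\le\kappa\sigma^2\sum_{j\ge2}\frac{\lambda^jb_*^{j-2}}{j!\,(j-1)}\le\frac{\kappa\sigma^2\lambda^2}{2(1-b_*\lambda/6)}.
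$$
Apply Markov's inequality with $\lambda=\varepsilon/(\kappa\sigma^2+b_*\varepsilon/6)$, and repeat the argument for $-Z$. $\square$

**Proof of Theorem 3.** Put $D=dp$. The value of the absolute constant $C$ may change from line to line. First assume that the distributions have finite support, so that all suprema are finite maxima.

The sets $E_f=\{(v,v'):f(v)>f(v')\}$ are positivity sets of a vector space of dimension at most $D$, so their VC dimension is at most $D$. For any probability measure $Q$, their covering numbers in the metric $Q(E_f\triangle E_g)^{1/2}$ satisfy
$$
\log\mathcal N(u)\le CD\log(2/u),\qquad 0<u\le1; \tag{15}
$$
see [18, Section 2.6]. The empty set $E_0$ serves as the base point for chaining.

*The linear part.* We have $h_a(f(v))=\mathbb E\,\Gamma_a^f(v)$, where
$$
\Gamma_a^f(v)=\sum_{b>a}I\big((v,V_b)\in E_f\big)+\sum_{b<a}I\big((V_b,v)\in E_f\big)
$$
and the $V_b\sim\mathcal D_b$ are independent of $S$. Let $U=\sup_f|\Lambda(f)|$. Jensen's inequality and symmetrization with independent random signs $\xi_{a,i}$ give
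$$
\mathbb EU\le2\,\mathbb E\sup_f\Big|\sum_{a,i}\frac{\xi_{a,i}\Gamma_a^f(v_i^a)}{n_a}\Big|.
$$
Fix all the vertices. By Cauchy–Schwarz, the squared distance between the coefficient vectors of $f$ and $g$ is at most $(k-1)^2W\,Q(E_f\triangle E_g)$. Here $Q$ gives mass proportional to $n_a^{-2}$ to each pair occurring in $\Gamma_a^f(v_i^a)$. Dudley's entropy bound, (15) and (2) yield
$$
\mathbb EU\le C(k-1)\sqrt{WD}\le C\sigma\sqrt D.
$$

Klein and Rio [19, Theorem 1.1] proved the following for a supremum $U$ of sums of independent centered terms, which need not be identically distributed. If the terms are bounded in absolute value by $b_*$ and each sum has variance at most $\sigma^2$, then
$$
\mathbb P(U\ge\mathbb EU+u)\le\exp\Big\{-\frac{u^2}{2\sigma^2+4b_*\mathbb EU+3b_*u}\Big\}.
$$
By (12), this applies to the sums $\pm\Lambda(f)$ with $b_*=(k-1)/n_*$. So, with probability at least $1-e^{-x}$,
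$$
U\le\sigma\sqrt{2x}+2\,\mathbb EU+4b_*x. \tag{16}
$$

*The remainder.* For a set $B$ of branches, let $R_B(f)$ be the part of $R(f)$ with $a\in B$ and $b\notin B$. Then $R(f)$ is four times the average of $R_B(f)$ over all $B$. Symmetrize first the vertices of the branches in $B$, and then the other vertices. For $q\ge1$ this gives
$$
\Big\|\sup_f|R_B(f)|\Big\|_{L^q}\le4\,\bigg\|\sup_f\Big|\sum_{\substack{a<b\\a\in B,\ b\notin B}}\sum_{i,j}\frac{\xi_{a,i}\,\xi_{b,j}}{n_an_b}I\big((v_i^a,v_j^b)\in E_f\big)\Big|\bigg\|_{L^q}.
$$
Given $S$, the inner sum is a Rademacher chaos of order two. Its increments are subexponential, on the scale of the Euclidean distance between the coefficient vectors. That distance is at most $W\,Q'(E_f\triangle E_g)^{1/2}$ for a probability measure $Q'$ on sample pairs.

For such a process, chaining bounds the $L^q$ norm of the supremum by a constant times the sum of $\int\log\mathcal N$ and $q$ times the diameter [20, Theorem 3.2]. By (15),
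$$
\Big\|\sup_f|R(f)|\Big\|_{L^q}\le CW(D+q).
$$
Markov's inequality with $q=x$ gives $\sup_f|R(f)|\le CW(D+x)$ with probability at least $1-e^{-x}$. Since $W\le k/n_*$, this and (16) prove the theorem for finite supports.

*General distributions.* Draw $N$ vertices from each branch. Apply the result just proved to a sample of sizes $n_1,\dots,n_k$ drawn with replacement from them. As $N\to\infty$, the probability of a repeated index tends to zero. Conditional on no repetition, this sample has the law of $S$.

The sets $\{f>c\}$ and $\{f<c\}$ form a VC class. By the uniform law of large numbers for these sets, the criterion of the $N$-point empirical distributions tends to $A(f)$ in probability, uniformly over $\mathcal F_d$. The asserted bound does not depend on the distributions, so it passes to the limit. $\square$

**Proof of Theorem 4.** The assumptions imply $x\to\infty$. Since $\sigma\ge(k-1)/(2\sqrt{n_*})$, the last two terms in Theorem 3 are $o(\sigma\sqrt x)$. Apply that theorem with $(1-c)x$ in place of $x$, for any fixed $c\in(0,1)$. This gives the upper bound $e^{-(1+o(1))x}$ for the uniform deviation. It also gives the upper bound for the optimal value, because
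$$
\Big|\sup_f\widehat A(f,S)-\sup_fA(f)\Big|\le\sup_f|\widehat A(f,S)-A(f)|.
$$

For the lower bounds we use Le Cam's two-point method. Take $f$ with at least $2k-1$ values, and the nested example with $n_{a_j}=n_{(j)}$. Set $c_j=(k-j)/(4\sigma n_{(j)})$, so that
$$
\sum_j(k-j)c_j=\sigma,\qquad\sum_jn_{(j)}c_j^2=\frac14.
$$
Let $\mathbb P_s$ be the law of the sample when the success probabilities in (14) are changed to $\frac12+sc_j$. Under this law, $A(f)=\frac12\binom k2+s\sigma$.

Put $t=\sqrt{2x}+1$. Then $\max_jtc_j\le t/(2\sqrt{n_*})\to0$, so $\mathbb P_t$ and $\mathbb P_{2t}$ are eventually well defined. For $s\in\{0,2t\}$, expansion of the Bernoulli likelihoods shows that, under $\mathbb P_t$, the variable $\log(d\mathbb P_s/d\mathbb P_t)$ has variance $O(t^2)$ and mean
$$
-(2+o(1))\,t^2\sum_jn_{(j)}c_j^2=-(1+o(1))x.
$$
By Chebyshev's inequality, both likelihood ratios are at least $e^{-(1+o(1))x}$ on an event whose $\mathbb P_t$-probability tends to one. Hence
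$$
\int\min(d\mathbb P_0,d\mathbb P_{2t})\ge e^{-(1+o(1))x}.
$$
The values of $A(f)$ under $\mathbb P_0$ and $\mathbb P_{2t}$ differ by more than $2\varepsilon$. Under one of these laws, any estimator of $A(f)$ therefore errs by more than $\varepsilon$ with probability at least $e^{-(1+o(1))x}$. Taking the estimator $\widehat A(f,S)$ proves the first claim.

In the linear model, place the example on the first coordinate axis and take $f(v)=v_1$. Different branches have disjoint supports, so every linear function has criterion $A(f)$, $\binom k2-A(f)$ or $0$. For $s\ge0$ the largest of these is $A(f)$. The same lower bound thus holds for every estimator of the optimal value. $\square$

## Examples

### Balanced trees

If all sizes equal $n$, then
$$
\sigma^2=\frac{k(k-1)(2k-1)}{24n}.
$$
The bounded differences bound in (1) is larger by the factor $6(k-1)/(2k-1)$, which tends to $3$.

For $k=2,3,4,5$, the exponent in Theorem 4 is $n\varepsilon^2$ times $2$, $\frac25$, $\frac17$ and $\frac1{15}$, respectively. Inequalities (10) and (11) of [3] use $n\varepsilon^2/8$ for every $k$. In the moderate deviation range, that constant can thus be improved for $k\le4$. It cannot hold for $k\ge5$: with $x=\sqrt n$ the prefactors in those inequalities are negligible, and the nested example violates them.

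The convergence theorem of [3] for fixed $k,d,p$ is not affected. By Theorem 3 and the Borel–Cantelli lemma, it holds along any sequence of samples, indexed by $m$, for which $n_*/\log m\to\infty$.

### Three branches

For $k=3$ we can also settle the sizes that are not unimodal. By symmetry, suppose that $n_2<n_1\le n_3$. The range of $h_2$ has length at most $1$, so $\zeta_2\le\frac14$ and $\Delta_{\{2\}}\ge3$. The set $\{2\}$ contains no pair, so its contribution to $J$ is not needed to absorb the last term of (13). The bound therefore falls by $\frac34(1/n_2-1/n_1)$, to $1/n_1+1/(4n_2)$. The nested example with the list $(1,2,3)$ attains this value.

Hence, for all sizes with $n_*\ge72$ and every $f$ taking at least five values,
$$
\max_{\mathcal D}\operatorname{Var}\widehat A(f,S)=\frac1{\min(n_1,n_3)}+\frac1{4\min\{n_2,\max(n_1,n_3)\}}.
$$

Table 1 compares Theorem 1 with the earlier bounds.

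**Table 1** The bounds (1) and the exact maximum of the variance

| Sample sizes | Pairwise van Dantzig | Bounded differences | Exact maximum |
|---|---|---|---|
| $100,100,100$ | 0.0225 | 0.03 | 0.0125 |
| $100,400,400$ | 0.015625 | 0.015 | 0.010625 |
| four branches of $200$ | 0.045 | 0.045 | 0.0175 |
| ten branches of $1000$ | 0.50625 | 0.2025 | 0.07125 |

## Conclusion

We have determined the largest possible variance of the multi-dividing criterion when the sample sizes are unimodal and at least $8k^2$. The $j$-th smallest branch contributes $(k-j)^2/(4n_{(j)})$, and nested two-point distributions are extremal. Under the assumptions of Theorem 4, the same quantity gives the exact moderate deviation exponent in the linear combination setting.

Three problems remain open:

- For $k\ge4$ and sizes that are not unimodal, Theorem 1 determines the maximal variance only within a factor of about $4$. What is its exact value?
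- For equal sizes, the threshold above which $\sigma^2$ is the exact maximum lies between $2k^2-6k+3$ and $8k^2$. Is it $(2+o(1))k^2$?
- What is the maximal variance when $A(f)$ is prescribed, as in van Dantzig's bound for two samples?
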